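# Optimal partitions and error bounds for linear complementarity problems of strong SDD₁ matrices and strong SDD₁-B matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The definition of a strong SDD₁ matrix, and the bounds attached to it, depend on an index set $S$ that must be chosen among exponentially many. We determine the cost of choosing it. For a matrix of order $n$ with $\nu$ nonzero off-diagonal entries, one greedy pass of $O((n+\nu)\log^2 n)$ arithmetic operations decides membership in the class and minimizes the inverse bound of Wang, Song and Gao over all $S$. When the diagonal is positive, the same pass gives the best error bound for linear complementarity problems that can be obtained by applying their bound to $I-D+DA$, even if $S$ may depend on $D$. The new error bound never exceeds that of Geng and Sun, and it can be smaller by an arbitrarily large factor. In contrast, their bound can be minimized over $S$ within the factor $3/2$ in polynomial time, and within no smaller constant factor unless P = NP. We also prove that recognition is P-complete and improve the error bound for strong SDD₁-B matrices.

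**Keywords:** linear complementarity problems; error bound; strong SDD₁ matrices; strong SDD₁-B matrices; optimal partition; approximation threshold

**Mathematics Subject Classification:** 15A60, 65G50, 68Q17, 90C33

## 1. Introduction

Contact problems, obstacle problems and many equilibrium models lead to linear complementarity problems [1]. An error bound turns the residual of a computed solution into a guarantee of its accuracy.

Let $n\ge2$ and $N=\{1,\dots,n\}$. A real matrix is a *P-matrix* if its principal minors are positive, and a *Z-matrix* if its off-diagonal entries are nonpositive. By an *M-matrix* we mean a Z-matrix with a nonnegative inverse. A matrix $A=(a_{ij})$ is an *H-matrix* if its comparison matrix, with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, is an M-matrix.

The problem $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge0$ and $x^T(Ax+q)=0$. For a P-matrix it has a unique solution $x^*$, and Chen and Xiang [2] proved that
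$$\|x-x^*\|_\infty\le K(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad K(A):=\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty ,$$
where $A_D=I-D+DA$ and $D=\operatorname{diag}(d)$.

Estimates of $K(A)$ that need no inversion are known for many classes, including B-matrices [3]. Wang, Song and Gao [4] bounded the inverse of a strong SDD₁ matrix. From their result, Geng and Sun [5] derived bounds on $K(A)$ for strong SDD₁ and strong SDD₁-B matrices. These results take a suitable set $S\subseteq N$ as given, and the examples in [5] supply it by hand. The obvious candidate, the set of rows that are not strictly dominant, need not be suitable. So we ask: *how can one find a suitable $S$, and how can one find the best one?*

To our knowledge, these questions have not been studied. The closest work is that of Gao and Li [6], who gave direct recognition algorithms for a different subset-dependent class, the CKV-type matrices. Peña's SDD₁ matrices [7], for which bounds were recently obtained in [8], use a fixed partition and require no search.

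In this paper, we prove the following results.

- A single chain of at most $n+1$ sets, computable in nearly linear time, decides membership and contains a minimizer of the bound of [4] (Theorem 1).
- Recognition is P-complete (Theorem 2). For the two-sided condition of Kolotilina [9], it is NP-complete (Theorem 3).
- For a positive diagonal, a minimax identity gives the best error bound obtainable by applying [4] to $A_D$. The same chain computes it, and it improves on [5] for all $S$ at once (Theorems 4, 5 and 7).
- Minimizing the bound of [5] itself has approximation threshold exactly $3/2$, unless P = NP (Theorem 6).

Optimality here refers to the bounds just named. We do not claim to compute $K(A)$, or to dominate estimates obtained by other methods, such as the comparison-matrix bound of [2] or the bounds of [8].

Greedy deletion is a known principle for bottleneck problems; see Matula and Beck [10], Kempner, Mirkin and Muchnik [11], and Eppstein [12]. Our contribution on this point is to show that the bound of [4] has the required structure, although it is not monotone in $S$.

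## 2. Preliminaries

All matrices are real and have nonzero diagonal entries. Put $r_i(A)=\sum_{j\ne i}|a_{ij}|$, $r_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|$ and $\overline S=N\setminus S$. The matrix is *SDD* if $|a_{ii}|>r_i(A)$ for all $i$. We call $j\ne i$ a *neighbour* of $i$ if $a_{ij}\ne0$.

**Definition 1.** [4, 5] $A$ is a *strong SDD₁ matrix* if, for some $S\subseteq N$,

- (i) $|a_{ii}|>r_i(A)$ whenever $i\in S$ has no neighbour in $\overline S$;
- (ii) $|a_{jj}|>r_j(A)$ whenever $j\in\overline S$;
- (iii) $(|a_{ii}|-r_i^S(A))|a_{jj}|>r_i^{\overline S}(A)\,r_j(A)$ whenever $j\in\overline S$ is a neighbour of $i\in S$.

**Definition 2.** [5] Let $r_i^+=\max\{0,a_{ij}:j\ne i\}$ and $B^+=(a_{ij}-r_i^+)$. Then $A$ is a *strong SDD₁-B matrix* if $B^+$ is a strong SDD₁ matrix with positive diagonal.

We work with $T=\overline S$, and call $T$ *admissible* if (i)–(iii) hold. The sets $T=\emptyset$ and $T=N$ give the same conditions and the same bounds, so it does not matter whether $S$ may be empty. Write
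$$\sigma_i=|a_{ii}|-r_i(A),\qquad g_i=\frac{\sigma_i}{|a_{ii}|}\le1,\qquad w_i=w_i(T)=r_i^T(A),\qquad N_2=\{i:\sigma_i>0\}.$$
A fraction with positive numerator and nonpositive denominator is read as $+\infty$.

**Definition 3.** The number $\psi(A,T)$ is the largest of the following *terms*.

- The *single terms* $1/\sigma_k$, for $k\in T$, and for $k\notin T$ with $w_k=0$.
- The *pair terms* $F_{ij}(w_i)$, for $i\notin T$ and neighbours $j\in T$ of $i$, where
$$F_{ij}(w)=\frac{1+w/|a_{jj}|}{\sigma_i+g_jw}.$$

An index $j\in T$ *owns* the terms $1/\sigma_j$ and $F_{ij}(w_i)$. The other single terms have no owner.

For a positive diagonal, put $m_j=\max\{1,1/a_{jj}\}$. Define $\beta(A,T)$ in the same way, with $1/\sigma_k$ replaced by $\max\{1,1/\sigma_k\}$ and $F_{ij}$ replaced by
$$G_{ij}(w)=\frac{\max\{1,\sigma_i+w\}+m_jw}{\sigma_i+g_jw}.$$

Since $|a_{ii}|-r_i^S(A)=\sigma_i+w_i$, condition (iii) reads $\sigma_i+g_jw_i>0$. Hence $T$ is admissible exactly when $\psi(A,T)<\infty$, and then $T\subseteq N_2$. In this notation, the known results are as follows.

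**Lemma 1.** [4] *If $T$ is admissible, then $A$ is an H-matrix and $\|A^{-1}\|_\infty\le\psi(A,T)$.*

**Lemma 2.** [5, Theorems 1 and 2] *If $A$ has positive diagonal and $T$ is admissible, then $K(A)\le\beta(A,T)$. If $A$ is a strong SDD₁-B matrix and $T$ is admissible for $B^+$, then $A$ is a P-matrix and $K(A)\le(n-1)\beta(B^+,T)$.*

We denote by $\psi^*(A)$ and $\beta^*(A)$ the minima over all $T$. The next lemma describes the sublevel sets of $\psi$. For $t>0$, put
$$h_j(t)=\frac{t\sigma_j-1}{|a_{jj}|},\qquad P_t=\{j:h_j(t)\ge0\}.$$

**Lemma 3.** *We have $\psi(A,T)\le t$ if and only if*

- (L1) *$T\subseteq P_t$, and*
- (L2) *every $i\notin P_t$ has a neighbour in $T$, and each of its neighbours $j\in T$ satisfies*
$$w_i(T)\,h_j(t)\ge1-t\sigma_i. \tag{2.1}$$

*Proof.* A single term $1/\sigma_k$ is at most $t$ exactly when $k\in P_t$. The inequality $F_{ij}(w_i)\le t$ means $1+w_i/|a_{jj}|\le t(\sigma_i+g_jw_i)$, which is (2.1). Under (L1), inequality (2.1) is automatic for $i\in P_t$, because its left side is nonnegative and its right side is nonpositive. □

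**Lemma 4.** *If $T'\subseteq T$ and $\psi(A,T')<\psi(A,T)$, then every largest term of $\psi(A,T)$ has an owner, and this owner is not in $T'$.*

*Proof.* Put $t=\psi(A,T')<\infty$. A single term of $T$ that has no owner, or whose owner lies in $T'$, is also a term of $T'$. So it is at most $t$.

Consider a pair term $F_{ij}(w_i(T))$ with $j\in T'$. Then $i\notin T'$, so (2.1) holds for $T'$. Since $h_j(t)\ge0$ and $w_i(T)\ge w_i(T')$, it also holds for $T$. Thus this term is at most $t$ as well. □

**Remark 1.** Lemma 3 also gives $\psi(A,T\cup T')\le\max\{\psi(A,T),\psi(A,T')\}$. Indeed, each neighbour $j$ in the union lies in one of the two sets, and (2.1) survives an increase of $w_i$. So the sets $S$ satisfying Definition 1 are closed under intersection. However, $N_2$ need not be admissible. For
$$A=\begin{pmatrix}3&-3&-1\\0&1&0\\0&-9&10\end{pmatrix},$$
the set $T=\{2\}$ is admissible and $N_2=\{2,3\}$ is not.

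## 3. Recognition and optimal partition of strong SDD₁ matrices

In this section, we find an optimal partition and determine the complexity of recognition. The matrix is given by its diagonal and its $\nu$ nonzero off-diagonal entries.

**Algorithm 1.** Set $T_0=N_2$. Given $T_k$, select a largest term of $\psi(A,T_k)$. If it has an owner $j$, set $T_{k+1}=T_k\setminus\{j\}$ and continue. Otherwise stop.

**Theorem 1.** *The chain $T_0\supset T_1\supset\cdots$ produced by Algorithm 1 has the following properties.*

- (a) *For every admissible $T$, there is a $k$ with $T\subseteq T_k$ and $\psi(A,T_k)\le\psi(A,T)$.*
- (b) *$A$ is a strong SDD₁ matrix if and only if some $T_k$ is admissible. The first such $T_k$ contains every admissible set, and $\psi^*(A)=\min_k\psi(A,T_k)$.*
- (c) *The deletion order and all values $\psi(A,T_k)$ can be computed with $O((n+\nu)\log^2n)$ arithmetic operations and comparisons.*

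*Proof.* (a) Since $T\subseteq T_0$, there is a last $T_k$ containing $T$. Suppose that $\psi(A,T)<\psi(A,T_k)$. By Lemma 4, the algorithm continues and deletes an index outside $T$. Then $T\subseteq T_{k+1}$, a contradiction.

(b) This follows from (a), because the chain decreases.

(c) For each row $i$, maintain $w_i$ and the convex hull of the points $(g_j,1/|a_{jj}|)$, where $j$ ranges over the neighbours of $i$ in the current set $T$. Coincident points are stored once, with a list of their indices. The structure of Overmars and van Leeuwen [13] supports insertions and deletions in $O(\log^2n)$ operations, and extreme-point and tangent queries in $O(\log n)$ operations.

If $i\in T$ or $w_i=0$, the only term of row $i$ is $1/\sigma_i$. Otherwise, let
$$Q_i=(-\sigma_i/w_i,\,-1/w_i).$$
If the leftmost point of the hull is not strictly to the right of $Q_i$, it gives an infinite term. If it is, then $F_{ij}(w_i)$ is the slope from $Q_i$ to $(g_j,1/|a_{jj}|)$, so one tangent query finds the largest term of the row.

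Keep these row maxima in a priority queue. Deleting $j$ affects only row $j$ and the rows having $j$ as a neighbour. Hence there are $O(n+\nu)$ updates in total. □

Every number used is a fixed rational expression in entries and partial row sums of $A$. For rational input, the algorithm therefore runs in polynomial time. Next, we show that the problem is sequential in the sense of P-completeness.

**Theorem 2.** *Recognizing rational strong SDD₁ matrices is P-complete under logarithmic-space reductions. This holds even for triangular M-matrices with bounded integer entries and at most four neighbours per row.*

*Proof.* Membership in P follows from Theorem 1. We reduce from the value problem for monotone circuits of fan-in two, which is P-complete [14].

A *rule* $(x,Y)$ requires that, if the node $x$ is in $T$, then $Y\cap T\ne\emptyset$. An OR gate $x$ with inputs $y,y'$ gives the rule $(x,\{y,y'\})$. An AND gate gives $(x,\{y\})$ and $(x,\{y'\})$. A false input $x$ gives $(x,\emptyset)$. The true nodes obey all rules. By induction along the circuit, any set of nodes obeying all rules contains only true nodes.

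Construct $A$ as follows, with all unlisted entries zero.

- An index $z$ has $a_{zz}=1$, so $g_z=1$.
- Each node $x$ has $a_{xx}=2$ and $a_{xz}=-1$, so $g_x=1/2$.
- Each rule $(x,Y)$ has a row $i$ with $a_{iz}=-3$, $a_{ix}=-1$, $a_{iy}=-2$ for $y\in Y$, and $a_{ii}=2+2|Y|$. Thus $\sigma_i=-2$.
- A final row has diagonal entry $1$ and entry $-1$ in the column of the output node.

Let $T$ be admissible. The final row forces the output node into $T$. If a rule were violated, its row would have $w_i\le4$ and $\sigma_i+g_xw_i\le0$. Hence the output is true.

Conversely, suppose that the output is true, and let $T$ consist of $z$ and the true nodes. In a rule row, either $w_i\ge5$, or $z$ is the only neighbour in $T$ and $w_i=3$. In both cases $\sigma_i+g_jw_i>0$ for all neighbours $j\in T$. The other rows clearly give finite terms, so $T$ is admissible. □

Thus the class has no efficient parallel test unless NC = P. The larger class of H-matrices does have one, through the leading principal minors of the comparison matrix.

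Polynomial solvability is not automatic for conditions of this kind. For a partition $N=S\cup\overline S$, split $r_k(A)=\alpha_k+\gamma_k$, where $\alpha_k$ comes from the part containing $k$ and $\gamma_k$ from the other part. Kolotilina's *S-SDDS* condition [9] requires $|a_{kk}|>\alpha_k$ for all $k$, and
$$(|a_{ii}|-\alpha_i)(|a_{jj}|-\alpha_j)>\gamma_i\gamma_j \tag{3.1}$$
whenever $i$ and $j$ lie in different parts and $a_{ij}\neq0$.

**Theorem 3.** *It is NP-complete to decide whether a rational matrix satisfies the S-SDDS condition for some nonempty proper subset $S$, even for triangular M-matrices.*

*Proof.* The set $S$ is a certificate. We reduce from the NP-complete problem of 2-colouring a ground set so that no triple in a given nonempty family is monochromatic [15].

The ground elements and an index $z$ receive rows of the identity matrix. Add indices $c$ and $y$ with
$$a_{cc}=1,\quad a_{cz}=-1,\qquad a_{yy}=2,\quad a_{yc}=-1.$$
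For each triple $E$ and each $u\in\{y,z\}$, add a row $i$ with $a_{ii}=3$, $a_{iu}=-6$ and $a_{ix}=-1$ for $x\in E$.

Suppose that the condition holds. The inequalities $|a_{kk}|>\alpha_k$ separate $c$ from $z$, separate each triple row $i$ from its index $u$, and put an element of $E$ in the part of $u$. In particular, $\gamma_i\ge7$. If $y$ were separated from $c$, then (3.1) for a triple row with $u=y$ would have left side at most $6$ and right side at least $7$. So $y$ and $z$ lie in different parts, and every triple meets both parts.

Conversely, take a valid colouring. Put $z$ in one part and $c,y$ in the other, and put each triple row opposite to its index $u$. Then $|a_{kk}|>\alpha_k$ for all $k$. Every nonzero entry $a_{ij}$ crossing the partition has $\gamma_j=0$, so (3.1) holds. □

## 4. Error bound for linear complementarity problems involving strong SDD₁ matrices

In this section, $A$ has positive diagonal. Define
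$$\chi(A,T)=\max\Big\{1,\ \max_{i\in N}\frac{1+w_i}{\sigma_i+w_i}\Big\},\qquad \theta(A,T)=\max\{\psi(A,T),\chi(A,T)\},$$
and let $\theta^*(A)=\min_T\theta(A,T)$. Observe that $\chi(A,T)\le t$ if and only if
$$t\ge1\quad\text{and}\quad(t-1)\,w_i(T)\ge1-t\sigma_i\quad\text{for all }i\in N. \tag{4.1}$$
In particular, $\chi(A,T)$ does not increase when $T$ is enlarged.

One might hope to gain by choosing a different partition for each $D$. The next theorem shows that this gains nothing.

**Theorem 4.** *Let $A$ have positive diagonal. Then $\max_{d\in[0,1]^n}\psi(A_D,T)=\theta(A,T)$ for every $T$, and*
$$\max_{d\in[0,1]^n}\ \min_T\ \psi(A_D,T)=\min_T\ \max_{d\in[0,1]^n}\psi(A_D,T)=\theta^*(A).$$
*All maxima over $d$ are attained in $\{0,1\}^n$.*

*Proof.* Mark the quantities of $A_D$ by a tilde. Then $\tilde w_i=d_iw_i$, and
$$1-t\tilde\sigma_i=(1-d_i)(1-t)+d_i(1-t\sigma_i),\qquad
\tilde h_j(t)=\frac{(1-d_j)(t-1)+d_ja_{jj}h_j(t)}{1-d_j+d_ja_{jj}}. \tag{4.2}$$
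So $\tilde h_j(t)$ is a convex combination of $t-1$ and $h_j(t)$.

**Step 1.** We prove that $\psi(A_D,T)\le\theta(A,T)$. Let $t=\theta(A,T)$ be finite, so $t\ge1$. Condition (L1) for $A$ and (4.2) give $T\subseteq\tilde P_t$.

If $i\notin\tilde P_t$, then (4.2) gives $d_i>0$ and $i\notin P_t$. Thus $i$ has the same neighbours in $A_D$ as in $A$, and at least one lies in $T$. For each such neighbour $j\in T$, inequalities (2.1) and (4.1) give
$$\tilde w_i\tilde h_j(t)\ge d_iw_i\min\{h_j(t),t-1\}\ge d_i(1-t\sigma_i)\ge1-t\tilde\sigma_i .$$
Lemma 3 now yields $\psi(A_D,T)\le t$.

**Step 2.** For $t\ge1$, define $D(t)$ by taking $d_j=0$ if $h_j(t)>t-1$, and $d_j=1$ otherwise. This matrix does not depend on $T$. We claim that, for every $T$,
$$\psi(A_{D(t)},T)\le t\quad\Longrightarrow\quad\theta(A,T)\le t. \tag{4.3}$$

Indeed, $\tilde h_j(t)=\min\{h_j(t),t-1\}$. Hence $\tilde P_t=P_t$, and the rows outside $P_t$ are unchanged. By Lemma 3, the hypothesis of (4.3) gives $T\subseteq P_t$. It also shows that each $i\notin P_t$ has a neighbour in $T$, and that
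$$w_i\min\{h_j(t),t-1\}\ge1-t\sigma_i$$
for all such neighbours $j$. This proves (L2) for $A$, and (4.1) for $i\notin P_t$. For $i\in P_t$, (4.1) is automatic. The claim follows.

**Step 3.** Let $t=\max_{d\in\{0,1\}^n}\min_T\psi(A_D,T)$. Taking $D=0$ shows that $t\ge1$. If $t$ is finite, some $T$ satisfies the hypothesis of (4.3), so $\theta^*(A)\le t$. This inequality is trivial if $t=\infty$.

Step 1 gives $\min_T\psi(A_D,T)\le\theta^*(A)$ for every $d\in[0,1]^n$, so the max–min value is $\theta^*(A)$. The same argument with $T$ held fixed proves the first assertion, and hence the min–max formula. □

**Theorem 5.** *Let $A$ be a strong SDD₁ matrix with positive diagonal. For every admissible $T$,*
$$K(A)\le\theta^*(A)\le\theta(A,T)\le\beta(A,T).$$
*Moreover, $\theta^*(A)=\min_k\theta(A,T_k)$ for the chain of Algorithm 1, and this value can be computed with $O((n+\nu)\log^2n)$ operations.*

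*Proof.* The first inequality follows from Lemma 1 and Theorem 4, and the second is the definition of $\theta^*$.

For the third, let $t=\beta(A,T)$. Since $g_j\le1$ and $m_j\ge\max\{1,1/a_{jj}\}$, each pair term satisfies
$$G_{ij}(w_i)\ge\max\Big\{1,\ F_{ij}(w_i),\ \frac{1+w_i}{\sigma_i+w_i}\Big\}.$$
Thus $t\ge1$ and $\psi(A,T)\le t$, and (4.1) holds for rows with pair terms. Every other row has $t\sigma_i\ge1$, so (4.1) holds for it too.

Given an admissible $T$, choose $T_k\supseteq T$ as in Theorem 1(a). Then $\psi(A,T_k)\le\psi(A,T)$ and $\chi(A,T_k)\le\chi(A,T)$. Hence the chain contains a minimizer of $\theta$. A second priority queue maintains $\chi$ within the stated cost. □

The bound $\beta$ arises in [5] from estimating the $D$-dependent parts of each fraction separately. We now show that this step also changes the complexity of choosing $S$.

We use the following consequence of the PCP theorem [16] and parallel repetition [17]. A *label cover instance* consists of a bipartite graph with parts $U,V$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling $\ell:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\delta>0$, there is an alphabet for which it is NP-hard to distinguish these two cases: some labelling satisfies all edges, or no labelling satisfies more than a fraction $\delta$ of them.

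**Theorem 6.** *Consider rational strong SDD₁ matrices with positive diagonal.*

- (a) *A set $T$ with $\beta(A,T)\le\frac32\beta^*(A)$ can be found with $O((n+\nu)\log^2n)$ operations.*
- (b) *For every fixed $1\le\lambda<\frac32$, it is NP-hard to find $T$ with $\beta(A,T)\le\lambda\beta^*(A)$. This holds even for triangular SDD M-matrices, for which every $T$ is admissible.*

*Proof.* (a) The inequality $G_{ij}(w)\le t$ is equivalent to the pair
$$(tg_j-m_j)\,w\ge1-t\sigma_i,\qquad(tg_j-m_j-1)\,w\ge(1-t)\sigma_i. \tag{4.4}$$
For $j\in N_2$, put $\kappa_j=(1+m_j)/g_j$. If $\kappa_j\le t$, both coefficients of $w$ in (4.4) are nonnegative.

For $T\subseteq N_2$, let $\hat\beta(T)$ be the maximum of $\beta(A,T)$ and the numbers $\kappa_j$, $j\in T$. Regard $\kappa_j$ as an additional term owned by $j$. Lemma 4 holds for $\hat\beta$ with the same proof: if $t=\hat\beta(T')$ and $j\in T'$, then $\kappa_j\le t$, so (4.4) survives an increase of $w$. Therefore Algorithm 1, run on the terms of $\hat\beta$, finds a minimizer of $\hat\beta$.

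The cost is as in Theorem 1(c), because $G_{ij}(w)$ is the slope from the point $(-\sigma_i/w,\,-\max\{1,\sigma_i+w\}/w)$ to $(g_j,m_j)$. It remains to prove that $\min\hat\beta\le\frac32\beta^*(A)$.

Choose $T$ with $\beta(A,T)=t=\beta^*(A)$. Put $s=3t/2$ and $T'=\{j\in T:\kappa_j\le s\}$. The single terms of indices in $T'$ are at most $t$, and their additional terms are at most $s$. For $i\notin T'$, there are two cases.

**Case 1.** Suppose that $s\sigma_i\ge1$. A single term of row $i$ is then at most $s$. For $j\in T'$, both inequalities (4.4) hold with $s$ in place of $t$, since their left sides are nonnegative and their right sides are nonpositive.

**Case 2.** Suppose that $s\sigma_i<1$, that is, $t\sigma_i<2/3$. Then $i\notin T$ and $w=w_i(T)>0$. Let $j\in T$ be a neighbour of $i$, and put $y=tg_j-m_j$.

We claim that $y>1/3$, and may assume $y<1$. The second inequality in (4.4) gives $0<(1-y)w\le(t-1)\sigma_i$. Hence $\sigma_i>0$ and $(1-y)w<2/3$. The first inequality gives $yw>1/3$. Thus $2y>1-y$, which proves the claim. Since $m_j\ge1$,
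$$sg_j=\tfrac32(m_j+y)>m_j+\tfrac12(m_j+1)\ge m_j+1 .$$
So $j\in T'$. Row $i$ therefore has the same terms for $T'$ as for $T$.

From Cases 1 and 2, $\hat\beta(T')\le s$.

(b) Fix a rational $0<\varepsilon<1/8$ with $3(1-4\varepsilon)>\lambda(2+9\varepsilon)$, and take a label cover instance with $\delta=8\varepsilon$. Construct $A$ from the following rows.

- An index $z$ has a row of the identity matrix, so $g_z=m_z=1$.
- Each *label index* $x=(v,a)\in(U\cup V)\times\Sigma$ has $a_{xx}=1/(2\varepsilon)$ and $a_{xz}=1-1/(2\varepsilon)$. Thus $\sigma_x=m_x=1$ and $g_x=2\varepsilon$.
- Each vertex $v$ has a *vertex row*, with entry $-1$ in every column $(v,a)$.
- Each edge $e=(u,v)$ and label $a$ have an *edge row*, with entry $-2\varepsilon$ in the columns $z$ and $(u,a)$, and entry $-1$ in the column $(v,\pi_e(a))$.

Choose the diagonal entries of the vertex and edge rows so that $\sigma_i=\varepsilon$. Then $A$ is a triangular SDD M-matrix. For a vertex or edge row $i$ and a label index $x$,
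$$\varepsilon\,G_{ix}(w)=\frac{\max\{1,\varepsilon+w\}+w}{1+2w},\qquad G_{iz}(w)\le G_{ix}(w). \tag{4.5}$$

Suppose first that $\ell$ satisfies all edges. Let $T$ consist of $z$ and the indices $(v,\ell(v))$. The rows of $z$ and of the label indices give terms at most $2$.

Every vertex row has $w_i=1$, and every edge row with $(v,\pi_e(a))\in T$ has $1\le w_i\le1+4\varepsilon$. By (4.5), their terms are at most $(2+9\varepsilon)/(3\varepsilon)$. In any other edge row we have $(u,a)\notin T$, and the only term is $G_{iz}(2\varepsilon)=(1+2\varepsilon)/(3\varepsilon)$. Hence
$$\varepsilon\beta^*(A)\le\frac{2+9\varepsilon}{3}. \tag{4.6}$$

Now suppose that some $T$ satisfies $\varepsilon\beta(A,T)<1-4\varepsilon$. No single term $1/\varepsilon$ can occur. So every vertex or edge row lies outside $T$ and has $w_i>0$. In particular, the lists $L_v=\{a:(v,a)\in T\}$ are nonempty.

The vertex row of $v$ has $w=|L_v|$, and (4.5) gives $2w/(1+2w)<1-4\varepsilon$. Thus $|L_v|<1/(8\varepsilon)$.

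If $e=(u,v)$, $a\in L_u$ and $\pi_e(a)\notin L_v$, then the corresponding edge row has $w\le4\varepsilon$, and
$$\varepsilon\,G_{i,(u,a)}(w)\ge\frac{1+w}{1+2w}\ge1-w\ge1-4\varepsilon .$$
This is impossible, so $\pi_e(L_u)\subseteq L_v$ for every edge. As in the usual list-decoding argument, choose labels independently and uniformly from the lists. Each edge is satisfied with probability $1/|L_v|>8\varepsilon$. Hence some labelling satisfies more than a fraction $\delta$ of the edges.

Consequently, $\varepsilon\beta^*(A)\ge1-4\varepsilon$ in the second case of the label cover problem. By (4.6) and the choice of $\varepsilon$, a $\lambda$-approximation distinguishes the two cases. □

The following examples compare the bounds.

**Example 1.** For $\tau\ge2$, let
$$A=\begin{pmatrix}\tau&-\tau\\2-\tau&\tau\end{pmatrix}.$$
The only admissible set is $T=\{2\}$, and
$$\beta^*(A)=\tau,\qquad\theta^*(A)=1+1/\tau .$$
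For $D=\operatorname{diag}(1,0)$ we have $\|A_D^{-1}\|_\infty=1+1/\tau$. So $\theta^*(A)=K(A)$, while $\beta^*(A)/\theta^*(A)$ is unbounded as $\tau\to\infty$.

**Example 2.** Take the matrix of [5, Example 5],
$$A=\begin{pmatrix}6&-4&-1&0\\-2&4&-0.5&-2\\-2&0&3&0\\-2&0&0&6\end{pmatrix}.$$
Algorithm 1 gives:

| $T_k$ | $\{1,3,4\}$ | $\{3,4\}$ | $\{4\}$ | $\emptyset$ |
|---|---|---|---|---|
| $\psi(A,T_k)$ | $7$ | $5.5$ | $1.6$ | $\infty$ |
| $\theta(A,T_k)$ | $7$ | $5.5$ | $2$ | $\infty$ |

Thus $K(A)\le2$, compared with $\beta(A,\{4\})=4.2$. The choice $d=(1,1,1,0)$ shows that $K(A)\ge5/3$. Similarly, the bound $16$ in [5, Example 3] improves to $\theta^*(A)=3.5$.

**Remark 2.** The value $2.2677$ reported in [5, Example 2] is one pair term of $\beta$. The interior rows of that matrix give single terms equal to $5$, so the bound for the stated $S$ is $5$. There is no conflict with Theorem 5.

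## 5. Error bound for linear complementarity problems involving strong SDD₁-B matrices

In this section, we apply the preceding results to $B^+$. Algorithm 1 recognizes strong SDD₁-B matrices in $O(n^2\log^2n)$ operations. Since $B^+=A$ for a Z-matrix, Theorem 2 also holds for this class, and Theorem 6 holds for the bound $(n-1)\beta(B^+,T)$.

The proof below follows the rank-one factorization of García-Esnaola and Peña [3], but keeps track of the size of the correction.

**Theorem 7.** *Let $A$ be a strong SDD₁-B matrix. Put $\theta^*=\theta^*(B^+)$ and $\rho=\max_ir_i^+$. For every $T$ admissible for $B^+$,*
$$K(A)\le\Big(1+(n-2)\frac{\rho\theta^*}{1+\rho\theta^*}\Big)\theta^*\le(n-1)\beta(B^+,T).$$
*The second inequality is strict for $n\ge3$. The middle expression can be computed with $O(n^2\log^2n)$ operations.*

*Proof.* Let $M=I-D+DB^+$. By Theorem 4 and Lemma 1, $M$ is an H-matrix with $\|M^{-1}\|_\infty\le\theta^*$. It is also a Z-matrix with positive diagonal, so $M^{-1}\ge0$.

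Let $\mathbf 1$ be the all-ones vector, $r^+=(r_1^+,\dots,r_n^+)^T$ and $x=M^{-1}Dr^+$. Then $0\le x_i\le\rho\theta^*$ and $A_D=M(I+x\mathbf 1^T)$. Moreover,
$$(I+x\mathbf 1^T)^{-1}=I-\frac{x\mathbf 1^T}{1+\mathbf 1^Tx}.$$
The $i$th absolute row sum of this inverse is
$$1+(n-2)\frac{x_i}{1+\mathbf 1^Tx}\le1+(n-2)\frac{\rho\theta^*}{1+\rho\theta^*}.$$
Multiplying by $\|M^{-1}\|_\infty$ gives the first inequality. The other assertions follow from Theorem 5 and $\rho\theta^*/(1+\rho\theta^*)<1$. □

**Example 3.** For the matrix of [5, Example 4], we have $\rho=0.2$ and
$$B^+=\begin{pmatrix}0.7&-0.2&-0.2&-0.2\\-0.1&0.4&0&0\\-0.1&0&0.3&0\\-0.2&0&0&0.4\end{pmatrix}.$$
Algorithm 1 deletes $1,4,3,2$ in this order. The successive values of $\theta(B^+,T_k)$ are
$$10,\quad 25/4,\quad 70/11,\quad 6,\quad 10 .$$
So the algorithm must not stop at the first increase. The optimum is $\theta^*=6$, attained at $S=\{1,3,4\}$. Theorem 7 gives $K(A)\le138/11<12.55$, whereas the bounds reported in [5] are $30$ and $25$.

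## 6. Conclusions

The subset in the definition of strong SDD₁ matrices can be found, and the inverse bound optimized, with a nearly linear number of arithmetic operations. For a positive diagonal, the same chain of sets gives the best error bound available from Lemma 1, even among partitions that depend on $D$. This bound improves the earlier ones for strong SDD₁ and strong SDD₁-B matrices. It is also easier to optimize, since the earlier bounds have approximation threshold exactly $3/2$ unless P = NP. It would be interesting to know which other subset-dependent classes behave as in Theorem 1, and which as in Theorem 3.
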